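# A Trade-Off Between Restriction and Time to Feasibility in Distributed Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a network of $N$ agents that must find a feasible point of a Mixed-Integer Linear Program (MILP) with $S\le N$ coupling constraints. Distributed primal decomposition tightens these constraints by an amount $\sigma$ and becomes feasible after an unspecified finite time. We bound this time from below for every randomized algorithm with $B$-bit messages, whatever the agents compute. Let $\Delta$ be the range of the local resource usages, and let $\ell\le\Delta$ be the parameter on which Camisa, Notarnicola and Notarstefano base their restriction. For $\sigma\le N\ell/2$, order $\min\{N\Delta/\sigma,\sqrt S\}/\ln(NB)$ rounds are necessary on every connected graph, once this ratio exceeds an absolute constant. For even $D\le N/(2\sqrt S)$, the bound gains a factor $D$ on a tree of diameter $D$. The hard local problems have size polynomial in $N$ and $B$. For $N\gg S\ln S$ and $\sigma\ge2(S+1)\ell$, an algorithm sending one $S$-vector per message matches the second bound up to logarithmic factors, provided that $\sigma\ge N\Delta/\sqrt S$ or that $\sigma$ is a constant fraction of $N\ell$.

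## I. Introduction

The object of this paper is the constraint-coupled MILP

$$
\begin{aligned}
\min_{x_1,\dots,x_N}\ &\sum_{i=1}^N c_i^\top x_i\\
\text{subj. to }\ &\sum_{i=1}^N A_ix_i\preceq b,\qquad x_i\in X_i,\quad i\in[N].
\end{aligned}\tag{1}
$$

Here $b\in\mathbb R^S$, each $X_i$ is a nonempty compact mixed-integer polyhedral set, $[N]=\{1,\dots,N\}$, and $\preceq$ is the componentwise order. The data $(X_i,c_i,A_i)$ are private to agent $i$, which communicates with its neighbors in a graph. In applications such as predictive control, a feasible point must be available by a deadline.

Camisa, Notarnicola and Notarstefano [1] apply primal decomposition to a convexification of (1) in which $b$ is lowered by $(S+1)\ell+\delta$, with $\ell$ as in (3) below. For every $\delta>0$, their iterates are feasible after some finite time $T_\delta$. They observe informally that earlier feasibility should call for a larger restriction. We ask how large $T_\delta$ must be, and whether a different algorithm could avoid this trade-off.

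Earlier work falls into two groups. The first concerns recovery of mixed-integer solutions. Vujanic et al. [3] use a restriction proportional to the full range $\Delta$ of local resource usage, and Falsone et al. [4] make it adaptive. Replacing $\Delta$ by $\ell$, which can be much smaller, is the main gain of [1]. The journal version [2] lowers the factor $S+1$ to $S$ and leaves $T_\delta$ unquantified. Maggiar and Candogan [5] combine an ADMM iteration bound with a purification step for $M$-convex agents.

The second group concerns lower bounds. Round bounds for distributed convex optimization [6], [7], including recent ones with coupling constraints [8], restrict the form of the updates. The bounds for price-directive decomposition [9], and the bound of order square root of the dimension for parallel convex optimization [10], restrict access to the data to an oracle. They do not cover agents that solve arbitrary local problems and encode the results freely. Without such restrictions, there are bounds on the total number of bits [11], and round bounds of at most logarithmic size for welfare maximization [12], [13] and low-dimensional linear programming [14]. We know of no earlier bound for (1) that is polynomial in $S$ and holds for arbitrary messages of polynomial length.

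Our contributions are: (i) such a lower bound, which grows as $1/\sigma$ until it reaches $\sqrt S$; (ii) a corresponding bound on the time to reach small suboptimality when no restriction is needed; and (iii) algorithms showing that neither term of the first bound can be improved beyond logarithmic factors. The construction combines pointer chasing [15] with the idea, from [12], [13], of hiding correlated data among independent decoys. The algorithms adapt tools from [16]–[20].

Section II fixes the model. Section III constructs the hard instances, and Section IV states the bounds. Proofs are in the Appendix.

## II. Preliminaries and Distributed Framework

### A. The Restricted LP and its Parameters

For a scalar restriction $\sigma\ge0$, consider

$$
\min_{z_1,\dots,z_N}\ \sum_i c_i^\top z_i\quad\text{subj. to}\quad \sum_i A_iz_i\preceq b-\sigma\mathbf 1,\quad z_i\in\operatorname{conv}(X_i).\tag{2}
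$$

We keep the standing hypothesis of [1]. Our hard instances satisfy all of it, while our algorithms use only feasibility.

**Assumption II.1 (Restricted LP).** Problem (2) has exactly one optimal solution. □

Let $L_i$ have components $L_i^s=\min_{x\in X_i}A_i^sx$, and call $u_i(x)=A_ix-L_i$ the *load* of $x$. Define

$$
\ell=\max_i\min_{x\in X_i}\|u_i(x)\|_\infty,\qquad \Delta=\max_i\max_{x\in X_i}\|u_i(x)\|_\infty.\tag{3}
$$

Let $x_i^L$ attain the inner minimum. The asymptotic restriction of [1] is $(S+1)\ell$. If $\sigma\ge N\ell$ and (2) is feasible, then $(x_1^L,\dots,x_N^L)$ is feasible for (1), and no communication is needed.

### B. Distributed Computation Framework

The agents are the nodes of a connected undirected graph $\mathcal G$ of diameter $D$. Besides its own data, each knows $\mathcal G$, $b$, $\sigma$, $\ell$, $\Delta$ and $\sum_iL_i$. In each synchronous round, it sends a string of $B$ bits to each neighbor. Local computation is unlimited, and the agents may share random bits. At the end, agent $i$ outputs $x_i\in X_i$. The model includes finite-precision implementations of the algorithm of [1], started from the uniform allocation, with any step-sizes.

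**Definition II.2 (Time to Feasibility).** Fix $\mathcal G,S,\ell,\Delta,\sigma,B$. Then $T^\star$ is the least number of rounds in which some algorithm outputs a feasible point of (1), with probability at least $1/2$, on every instance with these parameters that satisfies Assumption II.1. □

## III. Hidden-Path Instances for Distributed MILP

In our instances, each agent makes a sequence of choices between two resources. The right choice sends different groups of agents to different resources. The wrong choice sends all groups to the same one. A single group cannot tell which is which, and the resources offered next depend on the choices just made.

### A. The Hidden-Path Game

Fix positive integers $K,n,d,k,C$. Put $\mathcal H=\{0,1\}^d$ and $\mathcal U=\mathbb Z_K^{[d]\times\{0,1\}}$. A *table* is a map $F:[k]\times\mathcal H\to\mathcal U$.

Let $h_0=0$. For each *level* $j\in[k]$, draw $h_j\in\mathcal H$ and $a_j\in\mathcal U$, all uniformly and independently. For each party $g\in\mathbb Z_K$, define $w_j^g\in\mathcal U$ by

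$$
w_j^g(r,e)=\begin{cases}a_j(r,e)+g,& e=h_j(r),\\ a_j(r,e),& e\ne h_j(r).\end{cases}\tag{4}
$$

Party $g$ receives a table $F^g$ with $F^g(j,h_{j-1})=w_j^g$ for all $j$. All other entries of all tables are uniform and independent. For fixed $g$, the variables $w_j^g$ and $h_j$ are independent and uniform.

The game has $k$ steps. In each of the first $k-1$, the parties simultaneously publish $C$ bits each. In step $k$, each publishes a list of at most $n$ elements of $\mathcal H$. Every publication is a function of the party's table and of the publications of earlier steps.

**Lemma III.1 (Hidden Path).** For every strategy, the probability that some list contains $h_k$ is at most

$$
Kn\,2^{-d}+2Kk\sqrt{kC\,2^{-d}}.\qquad\square
$$

### B. From the Game to a MILP

Assume $2Kdk<S$ and $\ell\le\Delta$. Choose $K$ disjoint *groups* of $n$ agents, indexed by $\mathbb Z_K$. All other agents have $X_i=\{0\}$.

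The coupling constraints consist of:

- one *counter* row with right-hand side $\sigma$;
- a row $(j,r,e,v)$ with right-hand side $n\Delta+\sigma$ for each element of $[k]\times[d]\times\{0,1\}\times\mathbb Z_K$;
- zero rows with right-hand side $\sigma$, to reach a total of $S$.

An agent of group $g$ either stays *idle* or selects a *path* $(h'_1,\dots,h'_k)\in\mathcal H^k$, with $h'_0=0$. Staying idle uses $\ell$ units of the counter row only. A path uses $\Delta$ units of each of the rows

$$
\big(j,\ r,\ h'_j(r),\ F^g(j,h'_{j-1})(r,h'_j(r))\big),\qquad j\in[k],\ r\in[d],\tag{5}
$$

and nothing else.

The usage at level $j$ depends only on the arc $(h'_{j-1},h'_j)$. Thus $X_i$ is the set of integral unit flows in a layered network with an additional idle arc, and the usage is linear in at most $k4^d+1$ binary variables. Only $A_i$ depends on the table. All $L_i$ vanish, and the parameters (3) equal the prescribed $\ell$ and $\Delta$.

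**Lemma III.2 (Properties of the Instances).** Suppose $\sigma\le n\Delta$.

1. Problem (2) has an integer feasible point.
2. There is a dense set of rational cost vectors, each of which makes Assumption II.1 hold for all outcomes of the tables.
3. In every feasible point of (1), at most $2dkn$ agents select a path other than $(h_1,\dots,h_k)$. □

## IV. Lower and Upper Bounds on the Time to Feasibility

### A. Lower Bounds for All Distributed Algorithms

**Theorem IV.1 (Time to Feasibility).** There is an absolute constant $c>0$ with the following property. Let $2\le S\le N$, $0<\ell\le\Delta$, $0<\eta<1$ and $0<\sigma\le(1-\eta)N\ell$. Put

$$
\Gamma=\min\Big\{\frac{N\Delta}{\sigma},\ \sqrt S\Big\}.
$$

1. On every connected graph with $N$ nodes, $T^\star\ge\big\lfloor c\,\eta\,\Gamma/\ln(NB)\big\rfloor$.
2. For every even $D$ with $2\le D\le\eta N/\sqrt S$, there is a tree with $N$ nodes and diameter $D$ on which
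$$
T^\star\ge\frac D2\Big\lfloor\frac{c\,\eta\,\Gamma}{\ln(NB)}\Big\rfloor.
$$

Both bounds hold already for instances in which (2) has an integer feasible point and the local sets are unit-flow sets of size polynomial in $N$ and $B$. □

Taking $\sigma=(S+1)\ell+\delta$ bounds the worst-case $T_\delta$ for the algorithm of [1] and for any replacement of it. If $\Delta/\ell\ge\sqrt S$, even the restriction $0.99N\ell$ leaves $\Gamma=\sqrt S$, although the restriction $N\ell$ requires no rounds at all.

The theorem is informative only when $S$ is large compared with $\ln^2(NB)$. The local problems must grow with $B$, since otherwise the agents could simply transmit them.

When $\ell=0$, the method of [1] needs no asymptotic restriction. Its suboptimality bound is then at most $(S+1)\gamma$, where $\gamma=\max_i\max_{x,x'\in X_i}c_i^\top(x-x')$. Even a far weaker guarantee takes a long time to reach.

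**Corollary IV.2 (Finite-time Suboptimality).** Let $2\le S\le N$, $\ell=\sigma=0$ and $\Delta>0$. Suppose that, under Assumption II.1, an algorithm returns with probability at least $1/2$ a feasible point whose cost is within $N\gamma/4$ of the optimum of (1). Then its number of rounds obeys both bounds of Theorem IV.1 with $\eta=1/2$ and $\Gamma=\sqrt S$. □

### B. Distributed Algorithms: Description and Guarantees

Assume $\ell>0$. Put $\bar b=b-\sigma\mathbf 1-\sum_iL_i$, fix $0<\delta\le N\ell$, and let $\epsilon=\delta/(N\ell)$. The agents first compute $z_i\in\operatorname{conv}(X_i)$ with

$$
\sum_iu_i(z_i)\preceq\bar b+\delta\mathbf 1.\tag{6}
$$

We give two routines for this task. An iteration of either needs one sum of integer $S$-vectors, which takes at most $2D$ rounds on a breadth-first tree.

The first routine uses Sherman's price-weighted quadratic regularizer [16] (see also [17]) and an optimistic price update [18]. Squares of vectors are componentwise.

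> **Routine 1.**
>
> *Initialization.* Let $Y_i=u_i(\operatorname{conv}(X_i))/\Delta$, $y_i^0=0$, $q_s=\min\{\bar b_s/(N\Delta),1\}$ and $H=\lceil(16\ln S+4)N\Delta/\delta\rceil$.
>
> *Evolution.* For $t=1,\dots,H+1$, agent $i$ rounds $\sum_{l<t}y_i^l+y_i^{t-1}-(y_i^{t-1})^2$ down to multiples of $1/H$. Let $\xi^t$ be the network average of these vectors minus $tq$. Let $p^t$ be the probability vector with $p_s^t\propto e^{\xi_s^t/16}$. Agent $i$ computes
> $$y_i^t=\arg\min_{y\in Y_i}\ \langle p^1+\dots+p^t,y\rangle+\langle p^t,y^2\rangle.$$
>
> *Output.* A point $z_i$ with load $\frac\Delta H\sum_{t=1}^Hy_i^t$.

The second routine does not depend on $\Delta$. Its exponential prices and multiplicative caps come from parallel packing and multicommodity flow algorithms [19], [20]. The bound $\sqrt S$ results from treating the large and small components of a feasible allocation separately.

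> **Routine 2.**
>
> *Initialization.* Each agent imposes $u_i^s=0$ locally on rows with $\bar b_s=0$, and divides every other row by $\bar b_s$. Let $Y_i$ be the resulting set of loads of $\operatorname{conv}(X_i)$. Set $m_i=0$, $y_i=0$, and
> $$\zeta=\frac\epsilon5,\quad \kappa=\frac2\zeta\ln\frac{10(S+N)}\zeta,\quad \beta=\frac\zeta{4\kappa},\quad \theta=\sqrt{S\ln(3N)},$$
> $$H=\Big\lceil\frac{4\theta}{\beta\zeta}\Big\rceil,\qquad \lambda_t=\frac{S+N}Ne^{\kappa t/H}.$$
>
> *Evolution.* For $t=0,\dots,H-1$, let $\widehat W$ be the sum of the $y_i$, each rounded down to multiples of $\beta/N$, and put $p_s=e^{\kappa\widehat W_s}$. Agent $i$ adds to $(m_i,y_i)$ an optimal pair $(m,y)$ of
> $$\begin{aligned}\max\ m\quad\text{subj. to}\quad&0\le m\le\beta,\quad y\in mY_i,\quad y\preceq\beta(y_i+\mathbf 1/N),\\&\langle p,y\rangle+e^{\kappa m_i}m\le\lambda_tm.\end{aligned}\tag{7}$$
>
> *Output.* The convex combination $z_i$ that puts weight $m_i/(1+\zeta)$ on a point of normalized load $y_i/m_i$, and the remaining weight on $x_i^L$. If $m_i=0$, take $z_i=x_i^L$.

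**Proposition IV.3.** If (2) is feasible, the output of each routine satisfies (6). □

A mixed-integer point is then recovered by the vertex argument used in [1]–[3], or by local random sampling. Put

$$
\Lambda=\ln(2NS/\epsilon),\qquad \tau=\min\big\{\Delta\sqrt{N\ln(2S)},\ 12\,\ell N^{2/3}(S\ln(4S))^{1/3}\big\}.
$$

**Theorem IV.4 (Explicit Finite-time Feasibility).** Let $\sigma=(S+1)\ell+\delta$ with $0<\delta\le N\ell$, and let (2) be feasible. On every connected graph, a deterministic algorithm finds a feasible point of (1) in

$$
O\Big(D\min\Big\{\frac{N\Delta}\delta\ln(2S),\ \frac{\sqrt S\,\Lambda^{3/2}}{\epsilon^3}\Big\}\Big)
$$

rounds. Its messages have $O(S\Lambda)$ bits, except in the last $2D$ rounds, where they have $O(NS^2\Lambda)$ bits. If $\delta\ge2\tau$, a randomized algorithm succeeds with probability at least $1/2$ within the same bound, using $O(S\Lambda)$-bit messages throughout. □

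### C. Tightness of the Trade-Off

**Corollary IV.5 (Matching Bounds).** For each $\epsilon_0\in(0,1/2]$ there is a constant $C_0$ with the following property. Suppose that $S\ge2$, $0<\ell\le\Delta$, and

$$
N\ge C_0S\ln S,\quad B\ge C_0S\ln N,\quad \Gamma\ge C_0\ln(NB),\quad 2(S+1)\ell\le\sigma\le N\ell/2.
$$

Let $D$ be even with $2\le D\le N/(2\sqrt S)$. If $\sigma\ge N\Delta/\sqrt S$ or $\sigma\ge\epsilon_0N\ell$, then

$$
\frac{D\,\Gamma}{C_0\ln(NB)}\ \le\ \max_{\operatorname{diam}\mathcal G=D}T^\star\ \le\ C_0D\,\Gamma\ln^{3/2}N.\qquad\square
$$

These results quantify the price of the restriction of [1]. Let $N\ge2(S+1)$. With $\sigma=2(S+1)\Delta$, which has the order used in [3], $O(D(N/S)\ln(2S))$ rounds suffice. With $\sigma=(S+1)\ell$, Theorem IV.1 applies with

$$
\Gamma=\min\Big\{\frac N{S+1}\cdot\frac\Delta\ell,\ \sqrt S\Big\}.
$$

Up to logarithms, the factor $\Delta/\ell$ saved in the restriction reappears in the worst-case time, until that time reaches $D\sqrt S$.

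## V. Conclusions

The trade-off suggested in [1] applies to all distributed algorithms with bounded messages. In the regimes of Corollary IV.5, the worst-case time to feasibility is $D\min\{N\Delta/\sigma,\sqrt S\}$ up to logarithmic factors. When $\sigma$ is much smaller than both $N\Delta/\sqrt S$ and $N\ell$, the lower bound still holds, but our algorithms do not match it. The optimal time in that range remains open.

## Appendix

### A. Proof of Lemma III.1

Write $\omega=(h_j,a_j)_{j\in[k]}$. Let $\mu_j^g$ be the uniform distribution on the tables satisfying $F(l,h_{l-1})=w_l^g$ for all $l\le j$. Given $\omega$, the tables $F^g$ are independent with laws $\mu_k^g$.

For a transcript $\Pi$, let $E_j^g$ be the set of tables with which party $g$ makes its first $j$ publications in $\Pi$, when shown the preceding steps of $\Pi$. The set $E_0^g$ contains all tables. Note that $E_j^g$ depends only on the steps before $j$ and on the $j$-th publication of $g$. The law $P$ of the game satisfies

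$$
P(\Pi\mid\omega)=\prod_g\mu_k^g(E_k^g).\tag{8}
$$

*An auxiliary experiment.* Define a law $Q$ as follows. Draw $\omega$ as before. At step $j$, each party $g$ draws a fresh table from $\mu_j^g(\cdot\mid E_{j-1}^g)$ and publishes accordingly. Its publication has conditional probability $\pi_j^g=\mu_j^g(E_j^g)/\mu_j^g(E_{j-1}^g)$. For $j<k$, put

$$
f_j^g=\mu_{j+1}^g(E_j^g)\big/\mu_j^g(E_j^g).
$$

If $f_j^g<1/2$, party $g$ *quits* and makes fixed default publications from step $j+1$ on. In particular, we never condition on a null event. If $g$ has not quit before step $j$, telescoping gives

$$
\mu_j^g(E_j^g)=\prod_{l\le j}\pi_l^g\prod_{l<j}f_l^g.\tag{9}
$$

*Independence.* Fix $g$ and $j$. Under $Q$, the steps before $j$ depend on $\omega$ only through the levels below $j$. The status and publication of $g$ at step $j$ depend in addition only on $w_j^g$. Let $\mathcal I$ consist of those levels, those steps, $w_j^g$, and that publication. By (4), $h_j$ is uniform given $\mathcal I$. If $j<k$, then $(h_j,w_{j+1}^g)$ is uniform on $\mathcal H\times\mathcal U$ given $\mathcal I$.

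Taking $j=k$ and summing over the parties gives

$$
Q(\text{some list contains }h_k)\le Kn2^{-d}.\tag{10}
$$

*The factors $f_j^g$.* For $j<k$, let $Z_j^g=(1-f_j^g)_+$ if $g$ has not quit before step $j$, and $Z_j^g=0$ otherwise. Condition on a value of $\mathcal I$ for which $g$ has not quit before step $j$. This fixes $\mu_j^g$ and $E_j^g$. Let $\nu_h$ be the law of $F(j+1,h)$ under $\mu_j^g(\cdot\mid E_j^g)$.

Under $\mu_j^g$, the entries $F(j+1,h)$ are independent and uniform. Superadditivity of relative entropy with respect to a product measure gives

$$
\sum_{h\in\mathcal H}\mathrm{KL}(\nu_h\,\|\,\mathrm{unif})\le\ln\frac1{\mu_j^g(E_j^g)}.
$$

By Bayes' rule, $f_j^g=|\mathcal U|\,\nu_{h_j}(w_{j+1}^g)$. Pinsker's and Jensen's inequalities therefore give

$$
\mathbb E_Q[Z_j^g\mid\mathcal I]=2^{-d}\sum_h\mathrm{TV}(\nu_h,\mathrm{unif})\le\sqrt{2^{-d-1}\ln\frac1{\mu_j^g(E_j^g)}}.
$$

By (9), the logarithm is at most $\sum_{l\le j}\ln(1/\pi_l^g)+k\ln2$. Each term of this sum, set to zero after quitting, has expectation at most $C\ln2$, because the publication takes at most $2^C$ values. Another use of Jensen's inequality yields

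$$
\mathbb E_QZ_j^g\le\sqrt{2^{-d-1}k(C+1)\ln2}\le\sqrt{kC2^{-d}}.\tag{11}
$$

*Comparison of $P$ and $Q$.* Let $Z=\sum_g\sum_{j<k}Z_j^g$, a function of $(\omega,\Pi)$. If $Z<1/2$, nobody quits, and (8) and (9) give

$$
P(\omega,\Pi)=Q(\omega,\Pi)\prod_g\prod_{j<k}f_j^g\ge Q(\omega,\Pi)(1-Z).
$$

Hence $P(\omega,\Pi)\ge Q(\omega,\Pi)(1-2Z)$ on the whole support of $Q$. Summing over the outcomes in which no list contains $h_k$ gives $P(\text{failure})\ge Q(\text{failure})-2\mathbb E_QZ$. Now apply (10) and (11). ∎

### B. Proof of Lemma III.2

1. Let every group agent select $(h_1,\dots,h_k)$. By (4) and (5), group $g$ uses the rows $(j,r,h_j(r),a_j(r,h_j(r))+g)$. Different groups use different rows. So each row carries at most $n\Delta$, and the counter carries zero.

2. There are finitely many outcomes, hence finitely many feasible polytopes of (2). It suffices that the cost vector not be orthogonal to the difference of two distinct vertices of any of them. This excludes finitely many hyperplanes.

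3. Consider an agent selecting another path. Let $j$ be the first level with $h'_j\ne h_j$, and choose $r$ with $e:=h'_j(r)=1-h_j(r)$. Since $h'_{j-1}=h_{j-1}$, the agent uses row $(j,r,e,a_j(r,e))$, whatever its group. There are $dk$ such rows, one for each $(j,r)$. Each has capacity $n\Delta+\sigma\le2n\Delta$, so it admits at most $2n$ agents. ∎

### C. Proofs of Theorem IV.1 and Corollary IV.2

*Parameters.* Put $R=1$ in case 1 and $R=D/2$ in case 2. Let $d=\lceil\log_2(64N^6B)\rceil=O(\ln(NB))$. It suffices to prove $T^\star\ge R\lfloor\eta\Gamma/(256d)\rfloor$, so assume $\eta\Gamma\ge256d$. Set

$$
K=\lfloor\Gamma/4\rfloor,\qquad k=\Big\lfloor\frac{\eta K}{8d}\Big\rfloor,\qquad n=\Big\lfloor\frac{N-1}K\Big\rfloor-R+1.
$$

Then $K\ge\Gamma/8$, $k-1\ge\eta\Gamma/(128d)$, and $2Kdk\le K^2/4<S$.

We also have $KR\le\eta N/2$. In case 2, this follows from the bound on $D$. In case 1, it follows from $K\le N/(4\sqrt S)$ and $\eta\sqrt S\ge1$. Therefore

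$$
N\ge Kn\ge N-KR\ge(1-\eta/2)N,\qquad n\Delta\ge\frac{N\Delta}{2K}\ge\sigma.
$$

*Groups.* In case 1, take any $K$ disjoint sets of $n$ nodes. In case 2, attach $K$ paths of $R-1$ further nodes to a center. Attach a group of $n$ leaves to the end of each path (to the center if $R=1$), and attach all remaining nodes to the center. This tree has diameter $2R=D$. In both cases, different groups are at distance at least $2R-1$.

Use the instances of Section III-B with one fixed cost vector from Lemma III.2. All commonly known data are then independent of the tables.

*A feasible output reveals $h_k$.* The counter row permits at most $\sigma/\ell\le(1-\eta)N$ idle agents. So at least $\eta N/2$ agents select a path. Since $2dkn\le\eta N/4$, Lemma III.2 shows that one of them selects $(h_1,\dots,h_k)$.

*Simulation.* Suppose an algorithm succeeds within $(k-1)R$ rounds. By averaging, fix its random bits so that it succeeds with probability at least $1/2$ over the tables. Split the execution into $k-1$ phases of $R$ rounds.

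A ball of radius $R-1$ meets at most one group. Assign each node to the group met by its ball, or to group $0$ if there is none. By induction on $t$, a message sent by a node in round $t$ of a phase is determined by the messages of earlier phases and by the data within distance $t-1$ of that node. Hence party $g$, knowing $F^g$ and all messages of earlier phases, can compute all messages that its assigned nodes send in the current phase. It publishes them, using at most $C=N^3B$ bits.

In step $k$, party $g$ computes the outputs of its $n$ agents and lists the endpoints of their paths. This strategy finds $h_k$ with probability at least $1/2$. However, $Kn$, $2Kk$ and $k$ are all at most $N$, so Lemma III.1 bounds that probability by

$$
N2^{-d}+N^3\sqrt{B2^{-d}}\le\tfrac1{64}+\tfrac18.
$$

This contradiction gives $T^\star>(k-1)R$ and proves the theorem.

*The corollary.* Use the same construction with $\ell=\sigma=0$, $\eta=1/2$ and $\Gamma=\sqrt S$. Give the idle arc cost $1$ and all other arcs cost $0$. Perturb these costs into the dense set of Lemma III.2, changing the cost of each local point by at most $1/20$. The optimum is then at most $N/20$, and $\gamma\le1.1$. An acceptable output has at most $N/20+1.1N/4+N/20<N/2$ idle agents. This replaces the bound given by the counter row, and the rest of the proof is unchanged. ∎

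### D. Proof of Proposition IV.3 for Routine 1

A bar denotes the average over agents. Put

$$
\chi^t=\overline{(y^t)^2},\qquad v^t=\overline{(y^{t+1}-y^t)^2},\qquad P^t=\sum_{l=1}^tp^l,\qquad G^t=\sum_{l=1}^t(\bar y^l-q)-\chi^{t+1}.
$$

*The agents' step.* The local objective at time $t$ is quadratic and is minimized over the convex set $Y_i\subseteq[0,1]^S$ at $y_i^t$. Its value at $y_i^{t+1}$ thus exceeds the minimum by at least $\langle p^t,(y_i^{t+1}-y_i^t)^2\rangle$. Averaging gives

$$
\langle P^t,\bar y^{t+1}\rangle-\langle P^{t-1},\bar y^t\rangle\ge\langle p^t,\bar y^t+\chi^t-\chi^{t+1}+v^t\rangle.
$$

Feasibility of (2) provides $y_i^*\in Y_i$ with $\bar y^*\preceq q$. Comparing $y_i^{H+1}$ with $y_i^*$ in the last local problem gives $\langle P^H,\bar y^{H+1}\rangle\le\langle P^H,q\rangle+2$. Summing over $t$, we obtain

$$
\sum_{t=1}^H\langle p^t,G^t-G^{t-1}\rangle\le2-\sum_{t=1}^H\langle p^t,v^t\rangle.\tag{12}
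$$

*The prediction error.* Let $e^t=G^t-\xi^t$. Up to a rounding error of at most $1/H$ per component, it equals $\bar y^t-\bar y^{t-1}+\chi^{t-1}-\chi^{t+1}$. For $a_0,a_1,a_2\in[0,1]$,

$$
|a_1-a_0+a_0^2-a_2^2|=|(a_1-a_0)(1-a_0-a_1)-(a_2-a_1)(a_1+a_2)|\le|a_1-a_0|+2|a_2-a_1|.
$$

Thus $\|e^t\|_\infty\le4$ and, by Cauchy–Schwarz, $(e^t)^2\preceq4v^{t-1}+8v^t+4H^{-2}\mathbf 1$. For $t\ge2$ we also have $\|\xi^t-\xi^{t-1}\|_\infty\le4$, which gives $p^t\preceq\exp(1/2)\,p^{t-1}\preceq2p^{t-1}$. Consequently

$$
\frac1{16}\sum_{t=1}^H\langle p^t,(e^t)^2\rangle\le\frac12+\sum_{t=1}^H\langle p^t,v^t\rangle.\tag{13}
$$

*The price step.* Let $\Psi(\xi)=16\ln\sum_s\exp(\xi_s/16)$, so that $\nabla\Psi(\xi^t)=p^t$. The inequality $\exp(x)\le1+x+x^2$ for $x\le1$, and convexity of $\Psi$, give respectively

$$
\Psi(G^t)\le\Psi(\xi^t)+\langle p^t,e^t\rangle+\tfrac1{16}\langle p^t,(e^t)^2\rangle,\qquad \Psi(G^{t-1})\ge\Psi(\xi^t)+\langle p^t,G^{t-1}-\xi^t\rangle.
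$$

Subtract, sum over $t$, and use (12) and (13). This yields $\Psi(G^H)\le\Psi(G^0)+5/2\le16\ln S+5/2$. Every component of $\sum_{t=1}^H(\bar y^t-q)=G^H+\chi^{H+1}$ is therefore at most $16\ln S+4$. Multiplying by $N\Delta/H$ proves (6). ∎

### E. Proof of Proposition IV.3 for Routine 2

Fix $y_i^*\in Y_i$ with $\sum_iy_i^*\preceq\mathbf 1$. Let $W=\sum_iy_i$, $M=\sum_im_i$ and

$$
\Phi=\sum_se^{\kappa W_s}+\sum_ie^{\kappa m_i}.
$$

Write $M_t$ and $\Phi_t$ for the values before iteration $t$. Then $\Phi_0=S+N=N\lambda_0$.

*The loads stay bounded.* We show by induction that all $W_s$ and $m_i$ are at most $1+\zeta$. While this holds, one iteration increases each $W_s$ by at most $3\beta$ and each $m_i$ by at most $\beta$. Moreover $W_s-\beta\le\widehat W_s\le W_s$. The last constraint in (7) then gives

$$
\Phi_{t+1}-\Phi_t\le\kappa e^{4\kappa\beta}\lambda_t(M_{t+1}-M_t)=\kappa e^\zeta\lambda_t(M_{t+1}-M_t).\tag{14}
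$$

Sum (14) over the iterations so far, using $M_{t+1}\le3N$ and $\lambda_t\le\lambda_0e^\kappa$. We get

$$
\Phi_{t+1}\le5\kappa(S+N)e^\kappa\le e^{(1+\zeta)\kappa}.
$$

The last inequality is $x\ln x\le x^2$ with $x=10(S+N)/\zeta$. This closes the induction.

*Counting cheap pairs.* Call $(i,t)$ *cheap* if $\langle p,y_i^*\rangle+e^{\kappa m_i}\le\lambda_t$ at iteration $t$. Call $(i,s)$ *heavy* if $y_{i,s}^*>\theta/N$. There are at most $SN/\theta$ heavy pairs.

If $(i,t)$ is cheap, the point $(\beta/\theta)(1,y_i^*)$ satisfies every constraint of (7), except possibly the caps $y_s\le\beta(y_{i,s}+1/N)$ of heavy pairs. If none of these caps is tight at the chosen optimum, a small move from the optimum toward that point is feasible. So either the optimal $m$ is at least $\beta/\theta$, or the cap of some heavy pair is tight.

Since $M_H\le2N$, the first alternative occurs at most $2N\theta/\beta$ times. In the second, $y_{i,s}+1/N$ is multiplied by $1+\beta$. This quantity starts at $1/N$, never decreases, and stays below $3$. So this happens at most $2\ln(3N)/\beta$ times per heavy pair. If $n_t$ counts the cheap pairs at iteration $t$, then

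$$
\sum_tn_t\le\frac{2N}\beta\Big(\theta+\frac{S\ln(3N)}\theta\Big)=\frac{4N\theta}\beta\le\zeta NH.\tag{15}
$$

*The total mass.* Since $\sum_iy_i^*\preceq\mathbf 1$ and $\widehat W\preceq W$,

$$
\Phi_t\ge\sum_i\big(\langle p,y_i^*\rangle+e^{\kappa m_i}\big)\ge(N-n_t)\lambda_t.
$$

Divide (14) by $\lambda_t$ and sum by parts:

$$
\kappa e^\zeta M_H\ge-N+(e^{\kappa/H}-1)\sum_{t=1}^{H-1}\frac{\Phi_t}{\lambda_t}\ge-N+\frac\kappa H\sum_{t=1}^{H-1}(N-n_t).
$$

By (15) and $1/\kappa,1/H\le\zeta$, we have $e^\zeta M_H\ge(1-3\zeta)N$. Hence $M_H/(1+\zeta)\ge(1-5\zeta)N=(1-\epsilon)N$.

The points $x_i^L$ thus receive total weight at most $\epsilon N$, and contribute load at most $\epsilon N\ell\mathbf 1=\delta\mathbf 1$. The remaining normalized load is $W/(1+\zeta)\preceq\mathbf 1$. This proves (6). ∎

### F. Proofs of Theorem IV.4 and Corollary IV.5

Run the routine with fewer iterations. The integers it transmits have $O(\Lambda)$ bits. It remains to recover mixed-integer points from $\sum_iu_i(z_i)\preceq\hat b$, where $\hat b=\bar b+\delta\mathbf 1$ is strictly positive. By Carathéodory's theorem, each $u_i(z_i)$ is a convex combination of the loads of at most $S+1$ points of $X_i$.

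*Deterministic recovery.* Each agent discards its points of weight below $1/(2N(S+1))$. The retained points have loads at most $2N(S+1)\hat b$. The agent rounds these loads up to multiples of $\hat b_s/(2N^2)$ and sends them to the root, using $O(S^2\Lambda)$ bits.

The root adds a *null* option of zero load for each agent. It minimizes the total null weight over all convex combinations whose total rounded load is at most $\hat b$. Multiplying the original weights of the retained points by $1-1/(2N)$ gives a feasible solution, with null weight at most $1/N$ per agent. The optimum is therefore at most $1$.

A basic optimal solution has at most $N+S$ positive weights. So at most $S$ agents are fractional, and at most one more selects the null option. These agents output $x_i^L$, and the others output their selected points. The total load is at most $\hat b+(S+1)\ell\mathbf 1=b-\sum_iL_i$.

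*Randomized recovery.* Run the routine with $\delta/2$ in place of $\delta$, and define $\hat b$ accordingly. Since $\tau\le\delta/2$, it suffices to obtain total load at most $\hat b+\tau\mathbf 1$. Each agent samples independently from its convex combination. If $\tau=\Delta\sqrt{N\ln(2S)}$, Hoeffding's inequality and a union bound over the rows complete the proof.

Otherwise $\tau=12\rho N\ell$, where $\rho=(S\ln(4S)/N)^{1/3}$. If $\rho\ge1$, all agents output $x_i^L$. If $\rho<1$, put $\nu=\rho^2/(2\ln(4S))$. An agent replaces its sample by $x_i^L$ if its load exceeds $\nu\hat b_s$ in some row $s$. Independently of its sample, it also does so with probability $\rho$.

The expected number of replacements is at most $S/\nu+\rho N=3\rho N$. So with probability at least $3/4$ they contribute at most $\tau$ to each row. In row $s$, the retained samples are independent, lie in $[0,\nu\hat b_s]$, and have total mean at most $(1-\rho)\hat b_s$. By Chernoff's bound, their sum exceeds $\hat b_s$ with probability at most $e^{-\rho^2/(2\nu)}=1/(4S)$. A union bound proves the theorem.

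*The corollary.* The lower bound is Theorem IV.1 with $\eta=1/2$. For the upper bound, take $\delta=\sigma-(S+1)\ell\ge\sigma/2$, so that $\Lambda=O(\ln N)$. Under either condition on $\sigma$, the hypothesis $N\ge C_0S\ln S$ gives $\delta\ge2\tau$ for large enough $C_0$. If $\sigma\ge N\Delta/\sqrt S$, the first term in Theorem IV.4 is $O(\Gamma\ln N)$. If $\sigma\ge\epsilon_0N\ell$, then $\epsilon\ge\epsilon_0/2$, and the minimum there is $O(\epsilon_0^{-3}\Gamma\ln^{3/2}N)$. ∎
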